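\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PM}{\mathcal{PM}}
\newcommand{\Bn}{B_{ar}^{(n)}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The $k$-Facility Location Problem Beyond the Square-Root Rate:
Sharp Bayesian Bounds for Truthful Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The $k$-Facility Location Problem Beyond the Square-Root Rate}
\institute{}
\maketitle

\begin{abstract}
We study the location of $k\ge2$ facilities for $n$ agents drawn independently from a known distribution on the line.
Auricchio and Zhang proved that the Bayesian approximation ratio of the optimal percentile mechanism is $1+O(n^{-1/2})$ when the distribution has more than two finite moments.
We show that this rate holds if and only if the tails are $O(t^{-3/2})$.
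If the limit problem has a unique nondegenerate solution and the variance is finite, the true ratio is $1+\Theta(1/n)$.
In this case we compute the constant, and we prove that no deterministic truthful mechanism has a better rate.
We then determine the best constant among all Bayesian truthful mechanisms as the value of a finite quadratic program.
This constant vanishes for every differentiable log-concave density, where we obtain a deterministic, anonymous, Bayesian truthful mechanism with ratio $1+O(n^{-3/2}\log n)$.

\keywords{Bayesian Mechanism Design \and Facility Location Problem \and Convergence Rates.}
\end{abstract}

\section{Introduction}

A mechanism must reach a good collective decision from information that its participants are free to distort.
In the $k$-Facility Location Problem ($k$-FLP), introduced to approximate mechanism design by Procaccia and Tennenholtz \cite{PT}, this information is a list of $n$ positions on the line, and every agent pays its distance to the nearest of $k$ facilities.
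In the worst case truthfulness is expensive: for $k\ge3$, deterministic anonymous truthful mechanisms have unbounded approximation ratio \cite{FT}.

The picture changes when the positions are independent samples from a distribution $\mu$.
Auricchio and Zhang \cite{AZ} considered the \emph{percentile mechanisms} of \cite{SBS}, which open the facilities at prescribed order statistics.
They found the limit of the ratio between the expected cost of such a mechanism and the expected optimal cost, and showed that it equals $1$ for suitable percentiles.
They also bounded the distance from the limit by $O(n^{-1/2})$, assuming a finite moment of order larger than two.
Summed over the agents, their bound allows a loss of order $\sqrt n$.
We ask how large the loss really is, and whether another mechanism can reduce it.

\subsection{Our Contribution}

Call $\mu$ \emph{regular} if its expected cost, as a function of the $k$ locations, has a unique minimizer and a positive definite Hessian there.
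The Uniform, Gaussian, and Exponential distributions are regular for every $k$.

We first sharpen the convergence theorem of \cite[Theorem 4]{AZ}.
The rate $O(n^{-1/2})$ holds if and only if $\mu(|x|>t)=O(t^{-3/2})$.
For tails $o(t^{-3/2})$, it is the exact rate if and only if the minimizer is not unique.
For regular $\mu$, the rate is $O(1/n)$ if and only if the tails are $O(t^{-2})$ (Theorem~\ref{thm:rate}).
For tails $o(t^{-2})$, we compute the coefficient of $1/n$ for the optimal percentile mechanism (Theorem~\ref{thm:constant}).

We then show that, for every regular $\mu$, all deterministic truthful mechanisms have ratio $1+\Omega(1/n)$ (Theorem~\ref{thm:det}).
The mechanism may depend on $\mu$ and $n$, and it need not be anonymous, unanimous, or continuous.

Lastly, we consider truthfulness in the Bayesian sense of \cite[Eq.~(2)]{AZ}.
We find the best coefficient of $1/n$ over this whole class, randomized mechanisms included (Theorem~\ref{thm:bayes}).
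For log-concave densities it is zero, and the ratio $1+O(n^{-3/2}\log n)$ is attainable (Theorem~\ref{thm:logconcave}).
Thus the expected loss \emph{summed over all the agents} tends to zero.
Table~\ref{tab} collects these rates.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}c@{\quad}c}
\toprule
 & Log-concave, $k\ge2$ & Pareto, index $>2$, $k=2$\\
\midrule
Bound of \cite{AZ} & $O(n^{-1/2})$ & $O(n^{-1/2})$\\
Optimal percentile mechanism & $\Theta(1/n)$ & $\Theta(1/n)$\\
Best deterministic truthful & $\Theta(1/n)$ & $\Theta(1/n)$\\
Best Bayesian truthful & $O(n^{-3/2}\log n)$ & $\Theta(1/n)$\\
\bottomrule
\end{tabular}
\caption{The order of the Bayesian approximation ratio minus one.\label{tab}}
\end{table}

\subsection{Related Work}

The closest work is \cite{AZ}, whose numbering we use; see also its journal version \cite{AZj}.
The same Optimal Transport approach has been applied to capacitated facilities \cite{AZZ,AZs}.
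In the worst-case model, Jia \cite{Jia} and Aziz, Mackenzie, and Suzuki \cite{AMS} recently obtained constant ratios for three facilities with mechanisms that are truthful in expectation.

Our estimates of the optimal cost use classical statistical ideas.
The local quadratic expansion follows Pollard's analysis of $k$-means \cite{Pol}.
The Gaussian maximum produced by multiple minimizers is an instance of Shapiro's asymptotics for stochastic programs \cite{Sha}.
The effect of outliers on empirical $k$-means is studied in \cite{BJZ}.

On the incentive side, moving agents one at a time while keeping an interval free of facilities is a technique from \cite{LSWZ,FT}.
Our Bayesian lower bound uses H\'ajek's projection \cite{Haj}.
The matching mechanism averages bounded ballots, as in average voting \cite{RT}, and relies on Schmeidler's equilibrium theorem \cite{Sch}.
For some distributions it may also impose wasteful penalties, in the spirit of money burning \cite{HR}.

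\section{Preliminaries}

In this section, we set up the model and collect some standard facts.
Throughout, $k\ge2$ and $\mu$ are fixed and $n$ is large.
The constants $c,C>0$ may depend on the fixed data, but not on $n$.
We write $|\cdot|$ for the maximum norm on $\RR^k$ and $e_1,\dots,e_k$ for the standard basis.

\paragraph{Basic Assumptions.}
As in \cite{AZ}, the support of $\mu$ is an interval, $\mu$ has a density $\rho$ that is positive and differentiable in its interior, and $m_1:=\int|x|\,d\mu<\infty$.
Let $F$ be the c.d.f., $Q$ the quantile function, and $T(t):=\mu(|x|>t)$.
The positions $X=(X_1,\dots,X_n)$ are i.i.d.\ with law $\mu$.
Their empirical measure is $\mu_n$, with c.d.f.\ $F_n$.

\paragraph{The $k$-Facility Location Problem.}
Location vectors $y\in\RR^k$ are always sorted non-decreasingly.
We set
\[
d(x,y):=\min_j|x-y_j|,\qquad D_n(y):=\int d(x,y)\,d\mu_n,\qquad D(y):=\int d(x,y)\,d\mu .
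\]
Thus $D_n$ is the Social Cost divided by $n$.
Let $z_j:=(y_j+y_{j+1})/2$, $z_0:=-\infty$, and $z_k:=+\infty$.
When the entries of $y$ are distinct,
\begin{equation}\label{eq:grad}
\partial_jD(y)=2F(y_j)-F(z_{j-1})-F(z_j).
\end{equation}
The same formula holds almost everywhere for $D_n$, with $F_n$ in place of $F$.

Let $D^*=D^*_k>0$ be the minimum of $D$, and let $\mathcal M$ be the set of minimizers.
The following facts are standard \cite{GL}.
Adding a new point of the support strictly lowers the cost, and Fatou's lemma gives $\liminf_{|y|\to\infty}D(y)\ge D^*_{k-1}$.
By induction on $k$, the minimum exists, $D^*_k<D^*_{k-1}$, and $\{D\le c\}$ is compact for $c<D^*_{k-1}$.
Hence every facility of a minimizer serves a positive mass, and \eqref{eq:grad} vanishes there.
In particular, its entries are distinct and interior to the support.
We fix $y^*\in\mathcal M$, with midpoints $z_j^*$.

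\paragraph{Mechanisms.}
A deterministic mechanism is a measurable map $f$ from reports to location vectors.
It is \emph{truthful} if $d(x_i,f(x))\le d(x_i,f(x_i',x_{-i}))$ for all $i$, $x$, and $x_i'$.
A possibly randomized mechanism is \emph{Bayesian truthful} if
\begin{equation}\label{eq:bic}
\EE\, d(x_i,f(x_i,X_{-i}))\le \EE\, d(x_i,f(x_i',X_{-i}))\qquad\text{for all } i,\ x_i,\ x_i'.
\end{equation}
The Bayesian approximation ratio is $\Bn(f):=\EE D_n(f(X))/\EE\min D_n$.

For a sorted $v\in(0,1)^k$, the percentile mechanism $\PM_v$ opens facility $j$ at the report of rank $\lfloor(n-1)v_j\rfloor+1$.
It is truthful \cite{SBS}.
The limit of its ratio, expressed in \cite{AZ} through Wasserstein distances, is $\beta_v:=D(Q(v))/D^*$, where $Q$ acts entrywise.
The optimal percentile vector $v_\mu:=(F(y_j^*))_j$ has $\beta_{v_\mu}=1$.

\paragraph{The Empirical Measure.}
Let $K:=\sqrt n\,\sup|F_n-F|$, and let $W:=\int|F_n-F|$ be the Wasserstein distance $W_1(\mu_n,\mu)$.
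The DKW inequality states that $\PP(K>t)\le2e^{-2t^2}$ \cite{Mas}.
Moreover $\EE W\to0$ by dominated convergence, since $\EE|F_n-F|\le\min\{2F(1-F),n^{-1/2}\}$.
Put $\Delta_n:=D_n-D$.
Since $d(\cdot,y)$ is $1$-Lipschitz, and by \eqref{eq:grad}, all $y,y'$ satisfy
\begin{equation}\label{eq:lip}
|\Delta_n(y)|\le W,\qquad |\Delta_n(y)-\Delta_n(y')|\le 4kK n^{-1/2}|y-y'|.
\end{equation}
In particular, $\EE\min D_n\to D^*$.

\paragraph{Regular Distributions.}
Let $\rho_j:=\rho(z_j^*)$ and $\rho_0=\rho_k:=0$.
The Hessian $H$ of $D$ at $y^*$ is tridiagonal, with
\begin{equation}\label{eq:H}
H_{jj}=2\rho(y_j^*)-\tfrac12(\rho_{j-1}+\rho_j),\qquad H_{j,j+1}=H_{j+1,j}=-\tfrac12\rho_j .
\end{equation}
We call $\mu$ \emph{regular} if $\mathcal M=\{y^*\}$ and $H$ is positive definite.
In this case we set $q(u):=\frac12u^\top Hu$, and we note that
\begin{equation}\label{eq:gamma}
\gamma:=2\rho(y_1^*)(H^{-1})_{11}\ge 2\rho(y_1^*)/H_{11}>1 .
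\end{equation}
The \emph{class} of a position $x$ is $\psi(x):=-e_j$ if $x\in(z^*_{j-1},y^*_j]$, and $\psi(x):=e_j$ if $x\in(y_j^*,z_j^*]$.
It is the direction in which an agent at $x$ would like to move $y^*$.
For $\theta\in\Theta:=\{\pm e_1,\dots,\pm e_k\}$, let $p_\theta:=\mu(\psi=\theta)$.
By \eqref{eq:grad}, $p_\theta=p_{-\theta}>0$.
Finally, we set
\[
S:=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i),\qquad V:=H^{-1}S .
\]
Almost surely $S=-\sqrt n\,\nabla\Delta_n(y^*)$, so that $|V|\le CK$.

\section{The Convergence Rate of the Percentile Mechanisms}

In this section, we estimate the numerator and the denominator of the ratio separately, and then combine the estimates.

\subsection{The Expected Costs}

The numerator converges at rate $1/n$ with no further assumption.

\begin{lemma}\label{lem:num}
Let $v\in(0,1)^k$ and $Y=\PM_v(X)$.
Then $\EE|Y-Q(v)|^4=O(n^{-2})$ and $\EE D_n(Y)=D(Q(v))+O(1/n)$.
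\end{lemma}

\begin{proof}
Repeated entries of $v$ give the same facility, so we may delete them.
We have $Y_j=Q(B)$, where $B$ has law $\mathrm{Beta}(i,n+1-i)$ and $i=nv_j+O(1)$.
Hence $\EE B=v_j+O(1/n)$, and for every fixed $p>0$
\[
\EE|B-v_j|^p=O(n^{-p/2}),\qquad \EE\,(B(1-B))^{-p}=O(1).
\]
The function $Q$ is twice differentiable at $v_j$, and $|Q(u)|\le m_1/(u(1-u))$ by Markov's inequality.
Therefore
\[
|Q(u)-Q(v_j)-Q'(v_j)(u-v_j)|\le \frac{C(u-v_j)^2}{u(1-u)}\qquad(0<u<1).
\]
By Cauchy--Schwarz, $h:=Y-Q(v)$ satisfies $\EE h=O(1/n)$ and $\EE|h|^4=O(n^{-2})$.
Since $D$ is Lipschitz, and is $C^2$ near $Q(v)$, we get from \eqref{eq:lip} that
\[
|D_n(Y)-D_n(Q(v))-\nabla D(Q(v))\cdot h|\le C|h|^2+4kKn^{-1/2}|h| .
\]
We conclude by taking expectations, as $\EE D_n(Q(v))=D(Q(v))$.
\qed
\end{proof}

The tails of $\mu$ affect the denominator, because the optimum can devote a facility to a distant agent.
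This effect is controlled by the large values of $W$.

\begin{lemma}\label{lem:W}
Let $\eta>0$ and $0<s\le1$.
If $T(t)=O(t^{-1-s})$, then $\EE(W-\eta)_+$ and $\PP(W>\eta)$ are $O(n^{-s})$.
The same holds with $o$ in place of $O$.
If $\mu$ has a finite fourth moment, both are $O(n^{-2})$.
\end{lemma}

\begin{proof}
Since $\PP(W>\eta)\le\frac2\eta\EE(W-\frac\eta2)_+$, it suffices to bound the expectation.
Let $\tau(r):=\int_r^\infty T$, and fix $r>0$ with $\tau(r)\le\eta/4$.
Put $\zeta_i:=\min\{(|X_i|-r)_+,n\}$ and $\bar\zeta:=\frac1n\sum_i(\zeta_i-\EE\zeta_i)$.
Splitting the integral that defines $W$ at $\pm r$ gives
\[
W\le 2\tau(r)+\frac{2rK}{\sqrt n}+|\bar\zeta|+\frac1n\sum_i(|X_i|-n)_+ .
\]
We use $(t-\eta/2)_+\le Ct^4$ and expand $\EE\bar\zeta^4$ to obtain
\[
\EE(W-\eta)_+\le\tau(n)+C\big(n^{-2}+n^{-2}(\EE\zeta_1^2)^2+n^{-3}\EE\zeta_1^4\big).
\]
This proves the last claim.
For the others, recall that $\EE\zeta_1^p\le p\int_0^nt^{p-1}T(t)\,dt$.
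Thus $\tau(n)$ and $n^{-3}\EE\zeta_1^4$ are $O(n^{-s})$, respectively $o(n^{-s})$, while $n^{-2}(\EE\zeta_1^2)^2=O(n^{-2s}\log^2n)$.
\qed
\end{proof}

Suppose now that $\mu$ is regular.
We define the \emph{regret} of $y$ as $R(y):=n(D_n(y)-\min D_n)$, so that every mechanism satisfies
\begin{equation}\label{eq:ratio}
n\big(\Bn(f)-1\big)=\frac{\EE R(f(X))}{\EE\min D_n}.
\end{equation}
By regularity and compactness of the sublevel sets, there is $\lambda>0$ such that $D(y)-D^*\ge\lambda\min\{|y-y^*|^2,1\}$ for all $y$.
For a sufficiently small constant $c_0>0$, let
\[
\Omega:=\{W\le\lambda/4,\ K\le c_0\log n\},\qquad Z:=n(2W-\lambda)_+,\qquad \delta_n:=\frac{\log n}{\sqrt n}.
\]
We always have $\PP(\Omega)\to1$.
By Lemma~\ref{lem:W},
\begin{equation}\label{eq:small}
T(t)=o(t^{-2})\quad\Longrightarrow\quad \PP(\Omega^c)=o(1/n)\ \text{ and }\ \EE Z\to0 .
\end{equation}
The hypothesis of \eqref{eq:small} holds whenever the variance is finite.

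\begin{lemma}\label{lem:regret}
Let $\mu$ be regular.
There is a random variable $\omega\ge0$ with $\EE\omega^2=O(\delta_n)$ such that the following hold for all $y$, where $u:=\sqrt n(y-y^*)$.
\begin{enumerate}
\item[(i)] $R(y)\le C(|u|^2+K^2)+Z$.
\item[(ii)] On $\Omega$, we have $\min\{|u|^2,n\}\le C(R(y)+K^2)$.
\item[(iii)] On $\Omega$, if $|u|\le\log n$, then $|R(y)-q(u-V)|\le\omega|u-V|+C\omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L(u):=n(D_n(y)-D_n(y^*))$, so that $R=L-\min L\ge L$.
By \eqref{eq:lip}, we have $L(u)\le C|u|^2+4kK|u|$ and
\[
L(u)\ge\begin{cases}\lambda|u|^2-4kK|u|&\text{if }|u|\le\sqrt n,\\ n(\lambda-2W)&\text{if }|u|>\sqrt n.\end{cases}
\]
These bounds give (i) and (ii).
For small $c_0$, they also show that on $\Omega$ the box $\{|u|\le\log n\}$ contains the minimizers of $L$.
It contains $V$ too, since $|V|\le CK$.

Let $\omega$ be the Lipschitz constant on this box of $G(u):=L(u)-q(u-V)$.
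On $\Omega$ we have
\[
G(V)\ge\min L\ge G(V)+\min_h\,(q(h)-\omega|h|)\ge G(V)-C\omega^2 ,
\]
which gives (iii).

It remains to bound $\omega$.
Almost everywhere,
\[
\nabla G(u)=\sqrt n\,[\nabla\Delta_n(y)-\nabla\Delta_n(y^*)]+\sqrt n\,[\nabla D(y)-H(y-y^*)].
\]
The second term is $O(\sqrt n\,\delta_n^2)$, because $\rho$ is differentiable, and its square is $O(\delta_n)$.
By \eqref{eq:grad}, the first term is bounded by a sum of $O(1)$ variables of the form $\sqrt n\sup_{J'\subset J}|(\mu_n-\mu)(J')|$.
Here $J$ is the interval of radius $\delta_n$ around some $y_j^*$ or finite $z_j^*$, and $J'$ ranges over its subintervals.
Let $N_J$ be the number of agents in $J$.
Applying the DKW inequality to these agents, conditionally on $N_J$, bounds the second moment of such a variable by $C(\EE N_J+\mathrm{Var}\,N_J)/n=O(\delta_n)$.
\qed
\end{proof}

For a random location vector $Y$, we write
\[
U:=\sqrt n(Y-y^*),\qquad \Omega_Y:=\Omega\cap\{|U|\le\log n\}.
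\]
Suppose that $\EE|U|^4=O(1)$.
Then $\PP(\Omega_Y)\to1$.
Using (iii) on $\Omega_Y$, (i) on its complement, and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:master}
|\EE R(Y)-\EE q(U-V)|\le C\Big(\sqrt{\delta_n\EE|U-V|^2}+\delta_n+\sqrt{\PP(\Omega_Y^c)}\Big)+\EE Z .
\end{equation}

\subsection{The Sharp Rate}

Let $\mathcal G$ be the continuous centred Gaussian process on $\mathcal M$ with the covariance of $y\mapsto d(X_1,y^*)-d(X_1,y)$.
We set $\Gamma:=\EE\max_{\mathcal M}\mathcal G$.

\begin{theorem}\label{thm:rate}
Let $v\in(0,1)^k$ and $\varepsilon_n:=\Bn(\PM_v)-\beta_v$.
\begin{enumerate}
\item[(a)] For $0<s\le\frac12$, we have $\varepsilon_n=O(n^{-s})$ if and only if $T(t)=O(t^{-1-s})$.
\item[(b)] If $\mu$ is regular, this equivalence holds for all $0<s\le1$.
\item[(c)] If $T(t)=o(t^{-3/2})$, then $\sqrt n\,\varepsilon_n\to\beta_v\Gamma/D^*$.
Moreover, $\Gamma=0$ if and only if $D$ has a unique minimizer.
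\end{enumerate}
\end{theorem}

\begin{proof}
Let $b_n:=\EE[D_n(y^*)-\min D_n]=D^*-\EE\min D_n$.
By Lemma~\ref{lem:num},
\begin{equation}\label{eq:eps}
\varepsilon_n=\frac{\beta_vb_n+O(1/n)}{\EE\min D_n},
\end{equation}
so it suffices to study $b_n$.

We start with necessity.
Let $r:=|y^*|>0$, so that $d(x,y^*)\ge|x|-r$.
Opening one facility at $0$ and one at the agent farthest from $0$ shows that $D_n(y^*)-\min D_n\ge\frac1n\max_i|X_i|-r$.
The left side is also nonnegative, hence
\begin{equation}\label{eq:outlier}
b_n\ge r\,\PP\big(\max_i|X_i|>2rn\big)\ge r\big(1-e^{-nT(2rn)}\big).
\end{equation}
Thus $b_n=O(n^{-s})$ forces $T(2rn)=O(n^{-1-s})$.
As $T$ is monotone, this proves necessity in (a) and (b).

Sufficiency in (b) follows from $nb_n=\EE R(y^*)\le C+\EE Z$ and Lemma~\ref{lem:W}.
For (a), fix $\eta>0$ such that $\mathcal K:=\{D\le D^*+\eta\}$ is compact, and let $M_n:=D_n(y^*)-\min_{\mathcal K}D_n\ge0$.
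Outside $\mathcal K$ we have $D_n(y^*)-D_n(y)\le2W-\eta$.
Therefore
\begin{equation}\label{eq:sandwich}
\EE M_n\le b_n\le\EE M_n+\EE(2W-\eta)_+ .
\end{equation}
By \eqref{eq:lip} we have $\sqrt nM_n\le CK$, so Lemma~\ref{lem:W} gives (a).

For (c), let $\mathcal G_n(y):=\sqrt n(\Delta_n(y^*)-\Delta_n(y))$, so that
\[
\sqrt nM_n=\max_{y\in\mathcal K}\big[\mathcal G_n(y)-\sqrt n(D(y)-D^*)\big]\ge\max_{\mathcal M}\mathcal G_n .
\]
A maximizer satisfies $D(y)-D^*\le CK/\sqrt n$, so its distance from $\mathcal M$ tends to zero in probability.
Since $\mathcal G_n$ is $4kK$-Lipschitz, $\sqrt nM_n-\max_{\mathcal M}\mathcal G_n\to0$ in probability.
The same Lipschitz bound makes $\mathcal G_n$ tight in $C(\mathcal M)$, so it converges in law to $\mathcal G$ by the central limit theorem.
The bound $\sqrt nM_n\le CK$ gives uniform integrability, hence $\sqrt n\,\EE M_n\to\Gamma$.
The limit in (c) now follows from \eqref{eq:eps}, \eqref{eq:sandwich}, and Lemma~\ref{lem:W}.

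If $\mathcal M=\{y^*\}$, then $\Gamma=0$.
If $y\in\mathcal M$ differs from $y^*$, the continuous function $d(\cdot,y^*)-d(\cdot,y)$ has mean zero and does not vanish identically on the support.
Thus $\mathcal G(y)$ has positive variance, and $\Gamma\ge\EE\,\mathcal G(y)_+>0$.
\qed
\end{proof}

\begin{remark}
Theorem 7 of \cite{AZ} states the bound $1+C/\sqrt n$ under a finite first moment alone, although its proof invokes their Theorem 4, which needs more moments.
Part (a) identifies the hypothesis that is required.
Appendix~\ref{app} gives Pareto distributions for which the bound fails, and a Gaussian mixture for which it is tight.
\end{remark}

We now compute the leading term for the optimal percentile vector.
Define $\phi:\RR\to\RR^k$ by $\phi_j(x):=(F(y_j^*)-\ind_{\{x\le y_j^*\}})/\rho(y_j^*)$.

\begin{theorem}\label{thm:constant}
If $\mu$ is regular and $T(t)=o(t^{-2})$, then
\[
\Bn(\PM_{v_\mu})=1+\frac{\kappa}{D^*n}+o\Big(\frac1n\Big),\qquad \kappa:=\int q(\phi-H^{-1}\psi)\,d\mu>0 .
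\]
\end{theorem}

\begin{proof}
Let $Y=\PM_{v_\mu}(X)$.
Since $F'(y_j^*)>0$ and the rank of $Y_j$ is $nF(y_j^*)+O(1)$, the Bahadur representation in the form of \cite{Gho} gives $U-n^{-1/2}\sum_i\phi(X_i)\to0$ in probability.
Hence $U-V$ is asymptotically a centred Gaussian vector with the covariance of $\phi-H^{-1}\psi$.
Its fourth moment is bounded by Lemma~\ref{lem:num}, so $\EE q(U-V)\to\kappa$.
The expansion follows from \eqref{eq:ratio}, \eqref{eq:small}, and \eqref{eq:master}.
Finally, at $y_1^*$ the step function $\phi_1$ jumps by $1/\rho(y_1^*)$, while $(H^{-1}\psi)_1$ jumps by $\gamma/\rho(y_1^*)$.
By \eqref{eq:gamma}, $\kappa>0$.
\qed
\end{proof}

\begin{example}
Let $\mu$ be uniform on $[0,1]$.
Then $y_j^*=\frac{2j-1}{2k}$, $p_\theta=\frac1{2k}$, and $D^*=\frac1{4k}$.
The covariance of $\phi$ is $\Sigma_{jl}=\min\{y_j^*,y_l^*\}-y_j^*y_l^*$, and \eqref{eq:H} gives $H^{-1}=2k\Sigma$.
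Since $\int\phi\cdot\psi\,d\mu=\frac12$, expanding $q$ yields $\kappa=\frac14-\frac12+\sum_jy_j^*(1-y_j^*)$.
The last sum equals $\frac k6+\frac1{12k}$, hence
\[
\Bn(\PM_{v_\mu})=1+\frac{(k-1)(2k-1)}{3n}+o\Big(\frac1n\Big).
\]
\end{example}

\section{The Optimal Rate of Deterministic Truthful Mechanisms}

By \eqref{eq:gamma}, the first optimal facility reacts to its own agents more strongly than a percentile does.
In this section, we show that no deterministic truthful mechanism can reproduce this reaction.
Truthfulness enters only through the next lemma, a variant of the arguments in \cite{LSWZ,FT}.

\begin{lemma}\label{lem:hole}
Let $f$ be deterministic and truthful, and let the profiles $x,x'$ agree outside a nonempty set $A$ of agents.
Suppose that the points $x_i$, $i\in A$, lie strictly on the same side of a point $b$.
Suppose also that no interval $O_i:=\{t:|t-x_i|<|b-x_i|\}$, $i\in A$, contains a facility of $f(x)$.
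Then $\bigcap_{i\in A}O_i$ contains no facility of $f(x')$.
\end{lemma}

\begin{proof}
The intervals are nested.
Change the reports one at a time, from the largest interval to the smallest.
If $O_i$ has no facility just before agent $i$ changes its report, then by truthfulness it has none just after.
Neither does the next interval, which is contained in $O_i$.
\qed
\end{proof}

\begin{theorem}\label{thm:det}
Let $\mu$ be regular.
There is $c>0$ such that, for all large $n$, every deterministic truthful mechanism $f$ satisfies $\Bn(f)\ge1+c/n$.
By averaging, so does every report-independent lottery over such mechanisms.
\end{theorem}

\begin{proof}
Otherwise, by \eqref{eq:ratio}, there are truthful mechanisms $f=f_n$ with $\EE R(Y)\to0$ along a subsequence, where $Y=f(X)$.
By Lemma~\ref{lem:regret}(ii), $U$ is tight.
Lemma~\ref{lem:regret}(iii) then gives
\begin{equation}\label{eq:track}
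U-V\to0\quad\text{in probability.}
\end{equation}
We shall empty a short interval around $y_1^*$ in two ways.
Both lead to the same profile, but they force its first facility to opposite sides of $y_1^*$.

\smallskip\noindent\emph{Step 1: a family of coupled profiles.}
Fix $\delta>0$ such that the entries of $y^*$ are more than $30\delta$ apart and $[y_1^*-6\delta,y_k^*+6\delta]$ lies in the support.
Let
\[
I_-:=[y_1^*-6\delta,\,y_1^*-5\delta],\qquad I_+:=[y_1^*+5\delta,\,y_1^*+6\delta].
\]
For $1\le l\le k$, let $I_l\subset[y_l^*-\frac\delta2,y_l^*+\frac\delta2]$ be an interval with equal positive mass on the two sides of $y_l^*$.
Thus $\psi$ has conditional mean $\pm e_1$ on $I_\pm$, and $0$ on $I_l$.

Let $\epsilon:=\frac12\min\{1,\gamma-1\}$, fix an integer $N>\gamma/\epsilon$, and put $w_r:=-1+2r/N$.
The \emph{slots} are the intervals $J_r:=y_1^*+n^{-1/2}(w_{r-1},w_r]$, for $1\le r\le N$.
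Let $J$ be their union, $\pi_r:=\mu(J_r)$, and $\pi:=\mu(J)=O(n^{-1/2})$.

Independently, every agent joins the group $(r,\ell)$ with probability $\pi_r$, where $1\le r\le N$ and $\ell\in\{-,+,1,\dots,k\}$.
With the remaining probability $1-(k+2)\pi$ it is \emph{ordinary}, and draws a position from $\mu(\cdot\mid J^c)$.
A member of group $(r,\ell)$ draws a \emph{home} position from $\mu(\cdot\mid I_\ell)$ and an \emph{active} position from $\mu(\cdot\mid J_r)$.

A \emph{configuration} $\sigma$ either leaves slot $r$ empty or gives it a label $\sigma(r)$.
In the associated profile, the groups $(r,\sigma(r))$ are active and all the other groups are at home.
We write $Y(\sigma)$ for the output of $f$ on this profile, and $u(\sigma):=\sqrt n(Y_1(\sigma)-y_1^*)$.
The number of configurations does not depend on $n$.

\smallskip\noindent\emph{Step 2: full configurations.}
If $\sigma$ has no empty slot, its positions are i.i.d.\ with law
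\[
\mu|_J+\frac{1-(k+2)\pi}{1-\pi}\,\mu|_{J^c}+\sum_r\sum_{\ell\ne\sigma(r)}\pi_r\,\mu(\cdot\mid I_\ell).
\]
The density $h$ of this law with respect to $\mu$ is $1+O(n^{-1/2})$ uniformly.
Hence $(\int h^2d\mu)^n=(1+\int(h-1)^2d\mu)^n=O(1)$.
By Cauchy--Schwarz, events of vanishing probability under $\mu^{\otimes n}$ have vanishing probability for this profile too.
In particular, \eqref{eq:track} holds for it, and $Y(\sigma)\to y^*$ in probability.

For $0\le r\le N$, let $\tau_r$ give the label $-$ to the slots $1,\dots,r$ and the label $+$ to the others.
We compute $S$ on this profile.
By continuity of $\rho$, we have $\int_J\psi\,d\mu=o(n^{-1/2})$.
So the contribution $S_0$ of the ordinary agents, which does not depend on $r$, converges in law to a centred Gaussian vector.
The contribution of the groups has variance $O(\pi)$ and mean
\[
\sqrt n\Big[\int_J\psi\,d\mu+\Big(\sum_{s\le r}\pi_s-\sum_{s>r}\pi_s\Big)e_1\Big]\longrightarrow2\rho(y_1^*)w_re_1 .
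\]
By \eqref{eq:track}, $u(\tau_r)-\gamma w_r-(H^{-1}S_0)_1\to0$ in probability.
Moreover, the probability that $|(H^{-1}S_0)_1|<\epsilon/2$ stays bounded away from zero.
For large $n$ we can therefore fix a realization in which all groups are nonempty, $|Y(\sigma)-y^*|<\delta$ for every full $\sigma$, and
\begin{equation}\label{eq:tau}
|u(\tau_r)-\gamma w_r|\le\epsilon\qquad(0\le r\le N).
\end{equation}

\smallskip\noindent\emph{Step 3: configurations with empty slots.}
We claim that $|Y(\sigma)-y^*|<4\delta$ for every $\sigma$.
Suppose that $Y(\sigma)$ has no facility in $(y_l^*-4\delta,y_l^*+4\delta)$.
Fill the empty slots with the label $l$.
The agents that move start in $I_l$, so Lemma~\ref{lem:hole} applies with $b=y_l^*+2\delta$.
It shows that the resulting full configuration has no facility in $(y_l^*-\delta,y_l^*+2\delta)$, contrary to Step 2.
Each of the $k$ disjoint intervals $(y_l^*-4\delta,y_l^*+4\delta)$ thus contains a facility, which proves the claim.

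It follows that, in every configuration, the first facility is the nearest one for all members of the groups labelled $\pm$.
Lemma~\ref{lem:hole} with $b=Y_1(\sigma)$ now gives the following property.
\begin{itemize}
\item[$(*)$] Let $\sigma\ne\sigma'$ use only the labels $\pm$, and consider the agents that move between them, at their positions in $\sigma$.
They cannot all be strictly closer to $Y_1(\sigma')$ than to $Y_1(\sigma)$.
\end{itemize}

\noindent\emph{Step 4: emptying the slots.}
Let $\sigma_r$ give the label $-$ to the slots $1,\dots,r$ and leave the others empty.
The agents that move from $\sigma_r$ to $\tau_r$ start in $I_+$, to the right of both first facilities.
By $(*)$ and \eqref{eq:tau},
\begin{equation}\label{eq:mono}
u(\sigma_r)\ge u(\tau_r)\ge\gamma w_r-\epsilon .
\end{equation}
We show by downward induction that $u(\sigma_r)\ge\gamma-\epsilon$.
The case $r=N$ is \eqref{eq:mono}.
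Assume the claim for some $r\ge1$, and suppose that $u(\sigma_{r-1})<u(\sigma_r)$.
By \eqref{eq:mono},
\begin{align*}
\frac{u(\sigma_{r-1})+u(\sigma_r)}2-w_r&\ge\frac{\gamma(1+w_{r-1})}2-\epsilon-w_r\\
&=1+(\gamma-2)\frac rN-\frac\gamma N-\epsilon\ \ge\ \epsilon-\frac\gamma N>0 .
\end{align*}
So all the agents in slot $r$ are strictly closer to $Y_1(\sigma_{r-1})$ than to $Y_1(\sigma_r)$, contradicting $(*)$.
Hence $u(\sigma_{r-1})\ge u(\sigma_r)$, and the empty configuration satisfies $u(\sigma_0)\ge\gamma-\epsilon>0$.

This step used only \eqref{eq:tau} and Step 3, which are symmetric in left and right.
Starting from $\tau_0$ and emptying the slots from the left, the same argument gives $u(\sigma_0)\le-\gamma+\epsilon<0$.
This is a contradiction.
\qed
\end{proof}

\section{The Optimal Bayesian Truthful Mechanism}

We now require only \eqref{eq:bic}.
Throughout this section, $\mu$ is regular and $T(t)=o(t^{-2})$.
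Imagine that a report of class $\theta$ moves the facilities by $a_\theta/n$ and carries an expected penalty $g_\theta/n$.
This suggests the following program in the variables $a_\theta\in\RR^k$ and $g_\theta\ge0$:
\begin{equation}\label{eq:QP}
\begin{aligned}
\kappa^*:=\min\ &\sum_{\theta\in\Theta}p_\theta\big[q(a_\theta-H^{-1}\theta)+g_\theta\big]\\
\text{subject to }\ &\theta\cdot a_\theta-g_\theta\ge\theta\cdot a_{\theta'}-g_{\theta'}\qquad(\theta,\theta'\in\Theta).
\end{aligned}
\end{equation}
The minimum exists, since zero is feasible and the objective is coercive.
No money is involved: a mechanism can create a penalty by sending all the facilities far away on a rare event.
We first show that no mechanism beats \eqref{eq:QP}.

\begin{lemma}\label{lem:lower}
Every sequence of Bayesian truthful mechanisms, possibly randomized, satisfies $\liminf_n\EE R(f_n(X))\ge\kappa^*$.
\end{lemma}

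\begin{proof}
Let $Y=f_n(X)$.
We may pass to a subsequence along which $\EE R(Y)$ converges to the lower limit, and assume that this is finite.
By Lemma~\ref{lem:regret}(ii) and \eqref{eq:small},
\begin{equation}\label{eq:L2}
\EE\min\{|U|^2,n\}=O(1),\qquad\text{and hence}\qquad\PP(\Omega_Y)\to1 .
\end{equation}
Let $\hat U:=U\ind_{\Omega_Y}$ and $t:=(d(0,Y)-b)_+$, where $b:=m_1+D^*+\lambda+|y^*|+1$.
We have $t=0$ whenever $|Y-y^*|\le1$, in particular on $\Omega_Y$.
If $t>0$, then
\[
R(Y)\ge n\big(d(0,Y)-m_1-D^*-2W\big)\ge nt-Z .
\]
We use $R(Y)\ge nt-Z$ outside $\Omega_Y$, and Lemma~\ref{lem:regret}(iii) on $\Omega_Y$.
Since $\EE|\hat U|^2=O(1)$ and $\EE[q(V)\ind_{\Omega_Y^c}]\to0$, we get
\begin{equation}\label{eq:split}
\EE R(Y)\ge\EE q(\hat U-V)+n\EE t-o(1).
\end{equation}

\smallskip\noindent\emph{The objective.}
Fix $\epsilon\in(0,1)$.
Choose compact intervals $E_\theta$ in the interior of $\{\psi=\theta\}$ with $w_\theta:=\mu(E_\theta)\ge(1-\epsilon)p_\theta$, and define
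\[
a_\theta^n:=\sqrt n\,\EE\Big[\hat U\Big(\frac{\mu_n(E_\theta)}{w_\theta}-1\Big)\Big],\qquad
g_\theta^n:=n\,\EE\Big[t\,\frac{\mu_n(E_\theta)}{w_\theta}\Big]\ge0 .
\]
Clearly $n\EE t\ge\sum_\theta w_\theta g_\theta^n$.
Let $\Xi:=\hat U-V$ and $\Xi_i:=\EE[\Xi\mid X_i]-\EE\Xi$.
The vectors $\Xi_1,\dots,\Xi_n$ and $\Xi-\sum_i\Xi_i$ are pairwise orthogonal for the quadratic form $\EE q$.
Moreover, $n^{-1/2}\sum_i\EE[\Xi_i\mid X_i\in E_\theta]=a_\theta^n-H^{-1}\theta$.
Applying Jensen's inequality twice, we find
\[
\EE q(\Xi)\ge\sum_i\EE q(\Xi_i)\ge\sum_{\theta,i}w_\theta\, q\big(\EE[\Xi_i\mid X_i\in E_\theta]\big)\ge\sum_\theta w_\theta\, q(a_\theta^n-H^{-1}\theta).
\]
By \eqref{eq:split}, $\EE R(Y)+o(1)$ is at least $1-\epsilon$ times the objective of \eqref{eq:QP} at $(a^n,g^n)$.
In particular, this sequence is bounded.
As $\epsilon$ is arbitrary, it remains to show that its limit points are feasible.

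\smallskip\noindent\emph{The constraints.}
Let $h(x):=d(x,Y)-d(x,y^*)$ and $\mu_\theta:=\mu(\cdot\mid E_\theta)$.
Integrating \eqref{eq:bic} over $x_i\sim\mu_\theta$ and $x_i'\sim\mu_{\theta'}$, and summing over $i$, gives
\begin{equation}\label{eq:sumIC}
\frac n{w_\theta}\,\EE\int_{E_\theta}h\,d\mu_n\le\frac n{w_{\theta'}}\,\EE\Big[\mu_n(E_{\theta'})\int h\,d\mu_\theta\Big].
\end{equation}
On $E_\theta$, write $h(x)=-\theta\cdot\hat U/\sqrt n+t+\xi(x)$.
For large $n$, the function $\xi$ vanishes on the event $\Omega_Y$.
Outside this event, $|\xi|\le|Y-y^*|$ if $|Y-y^*|\le1$.
In any case $|\xi|\le C$, because $|d(x,Y)-t|\le|x|+b$.
Since $\xi$ is continuous and piecewise linear with $O(k)$ pieces, its supremum norm and total variation on $E_\theta$ are both at most
\[
\bar\xi:=Cn^{-1/2}\min\{|U|,\sqrt n\}\,\ind_{\Omega_Y^c}.
\]
After an integration by parts, the contribution of $\xi$ to either side of \eqref{eq:sumIC} differs from $n\EE\int\xi\,d\mu_\theta$ by at most
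\[
C\sqrt n\,\EE[K\bar\xi]\le C\big(\EE\min\{|U|^2,n\}\big)^{1/2}\big(\EE[K^2\ind_{\Omega_Y^c}]\big)^{1/2}.
\]
This tends to zero by \eqref{eq:L2}.
Cancelling the terms common to both sides of \eqref{eq:sumIC} leaves $-\theta\cdot a_\theta^n+g_\theta^n\le-\theta\cdot a_{\theta'}^n+g_{\theta'}^n+o(1)$, as required.
\qed
\end{proof}

We now turn a minimizer $(a,g)$ of \eqref{eq:QP} into a mechanism.
Adding a common vector to all the $a_\theta$ preserves feasibility, and $\sum_\theta p_\theta\theta=0$, so optimality gives $\sum_\theta p_\theta a_\theta=0$.
Put $\tilde a_\theta:=a_\theta+\theta/n$, so that
\begin{equation}\label{eq:strict}
\theta\cdot\tilde a_\theta-g_\theta\ge\theta\cdot\tilde a_{\theta'}-g_{\theta'}+1/n\qquad(\theta'\ne\theta).
\end{equation}
Let $A_n$ be the set of $x\in[-n,n]$ at distance more than $\delta_n$ from all the points $y_j^*$ and $z_j^*$.
Then $\mu(A_n^c)=O(\delta_n)$.
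A \emph{ballot rule} is a measurable map $\chi:\RR\to\Theta$ that agrees with $\psi$ on $A_n$.
Its law $\pi_\theta:=\mu(\chi=\theta)$ equals $p_\theta+O(\delta_n)$.
Let $\bar a:=\sum_\theta\pi_\theta\tilde a_\theta$.
The \emph{ballot mechanism} induced by $\chi$ replaces each report $x_i$ by the ballot $\theta_i:=\chi(x_i)$, and then proceeds as follows.
\begin{enumerate}
\item[(i)] If the ballots are not all equal, it truncates each entry of $\frac1n\sum_i(\tilde a_{\theta_i}-\bar a)$ to $[-\delta_n,\delta_n]$, and returns $y^*$ plus the truncated vector.
\item[(ii)] If all the ballots equal $\theta$, it returns $y^*$ with every entry increased by $g_\theta/(n\pi_\theta^{n-1})$.
\end{enumerate}
This mechanism is deterministic and anonymous.

To choose $\chi$, we use Schmeidler's theorem \cite[Theorem 2]{Sch}.
It concerns games with an atomless probability space of players on the line and a finite set of actions.
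Suppose that the cost of each action is measurable in the player, and is a continuous function of the distribution of the actions.
Then there is a measurable pure profile in which almost every player uses a best response.

\begin{lemma}\label{lem:upper}
For all large $n$, some ballot mechanism $f_n$ is Bayesian truthful, and $\limsup_n\EE R(f_n(X))\le\kappa^*$.
If $\kappa^*=0$ and $\mu$ has a finite fourth moment, then $\EE R(f_n(X))=O(\delta_n)$.
\end{lemma}

\begin{proof}
Let $c(x,\theta';\pi)$ be the expected cost under (i)--(ii) of an agent at $x$ with ballot $\theta'$, when the other ballots are i.i.d.\ with law $\pi$.
It is continuous in $x$ and $\pi$.

Let $x\in A_n$ and $\theta=\psi(x)$.
For $|h|\le\delta_n$ we have $d(x,y^*+h)=d(x,y^*)-\theta\cdot h$.
By Hoeffding's inequality, the truncation is active with probability at most $Ce^{-c\log^2n}$.
Case (ii) has the exponentially small probability $\pi_{\theta'}^{n-1}$, and the agent then pays $g_{\theta'}/(n\pi_{\theta'}^{n-1})+O(n)$.
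The other agents' terms in (i) have mean zero.
Therefore
\[
c(x,\theta';\pi)=d(x,y^*)-\frac1n\big[\theta\cdot(\tilde a_{\theta'}-\bar a)-g_{\theta'}\big]+o(n^{-2}),
\]
uniformly in $x\in A_n$ and in the ballot rule.
By \eqref{eq:strict}, for large $n$ the best ballot for every $x\in A_n$ is $\psi(x)$, whatever the ballot rule is.

Now apply Schmeidler's theorem to the players $x\in A_n^c$, distributed as $\mu(\cdot\mid A_n^c)$, with costs $c(x,\theta';\pi)$.
Here $\pi$ is an affine function of the distribution of their actions.
We obtain a ballot rule $\chi$, with law $\pi$, such that $\chi(x)$ minimizes $c(x,\cdot\,;\pi)$ for $\mu$-almost every $x$.
On the exceptional set we redefine $\chi(x)$ as the first minimizer in a fixed order, which does not change $\pi$.
Every report is now replaced by a ballot that is best for the reported position, so \eqref{eq:bic} holds for all $x_i,x_i'\in\RR$.

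To bound the regret, let $Y$ be the vector obtained by applying (i) to every profile, unanimous or not.
As $R$ is $n$-Lipschitz,
\begin{equation}\label{eq:burn}
\EE R(f_n(X))\le\EE R(Y)+\sum_\theta\pi_\theta g_\theta+O(e^{-cn}).
\end{equation}
The vector $U=\sqrt n(Y-y^*)$ is the truncation at $\pm\log n$ of a normalized sum of bounded centred i.i.d.\ vectors.
Hence $\EE|U|^4=O(1)$ and $\Omega_Y=\Omega$.
The difference $\tilde a_{\chi(x)}-a_{\psi(x)}$ is bounded, and it is $O(1/n)$ on $A_n$.
Together with Hoeffding's inequality for the truncation, this gives
\begin{equation}\label{eq:close}
\EE\Big|U-\frac1{\sqrt n}\sum_ia_{\psi(X_i)}\Big|^2=O(\delta_n).
\end{equation}
Thus $\EE q(U-V)\to\sum_\theta p_\theta\, q(a_\theta-H^{-1}\theta)$.
The first bound follows from \eqref{eq:small}, \eqref{eq:master}, and \eqref{eq:burn}.

If $\kappa^*=0$, then $g=0$ and $a_\theta=H^{-1}\theta$, so \eqref{eq:close} reads $\EE|U-V|^2=O(\delta_n)$.
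With a finite fourth moment, Lemma~\ref{lem:W} gives $\PP(\Omega^c)=O(n^{-2})$ and $\EE Z=O(1/n)$.
The second bound follows from \eqref{eq:master} and \eqref{eq:burn}.
\qed
\end{proof}

\begin{theorem}\label{thm:bayes}
Let $\mu$ be regular with $T(t)=o(t^{-2})$.
The infimum of $\Bn(f)$ over all Bayesian truthful mechanisms, deterministic or randomized, is
\[
1+\frac{\kappa^*}{D^*n}+o\Big(\frac1n\Big),
\]
and the ballot mechanisms of Lemma~\ref{lem:upper} attain this expansion.
Moreover, $\kappa^*=0$ if and only if
\begin{equation}\label{eq:diag}
|(H^{-1})_{jl}|\le(H^{-1})_{jj}\qquad\text{for all } j,l .
\end{equation}
If \eqref{eq:diag} holds and $\mu$ has a finite fourth moment, their ratio is $1+O(n^{-3/2}\log n)$.
\end{theorem}

\begin{proof}
We have $\kappa^*=0$ exactly when the point $a_\theta=H^{-1}\theta$, $g=0$ is feasible, and this is condition \eqref{eq:diag}.
The rest follows from \eqref{eq:ratio} and Lemmas~\ref{lem:lower} and~\ref{lem:upper}.
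\qed
\end{proof}

Condition \eqref{eq:diag} says that, to first order, no agent influences an optimal facility more than its own users do.
We close by verifying it for all log-concave densities that meet the basic assumptions.

\begin{theorem}\label{thm:logconcave}
Let $\rho$ be log-concave and $k\ge2$.
The best ratio of a deterministic truthful mechanism is $1+\Theta(1/n)$, and $\PM_{v_\mu}$ attains this order.
In contrast, there are deterministic, anonymous, Bayesian truthful mechanisms with ratio $1+O(n^{-3/2}\log n)$.
\end{theorem}

\begin{proof}
Log-concave distributions have finite moments of all orders.
By Theorems~\ref{thm:constant}, \ref{thm:det}, and~\ref{thm:bayes}, it suffices to check regularity and \eqref{eq:diag}.
For a log-concave density, $D$ has a unique minimizer for every $k$; see Trushkin \cite{Tru} and \cite[Theorem 5.1]{GL}.

The function $I:=\rho\circ Q$ is positive and differentiable on $(0,1)$.
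It is concave, since $I'=(\log\rho)'\circ Q$, and it stays concave if we set $I(0)=I(1)=0$.
As $F(y_j^*)$ is the midpoint of $[F(z_{j-1}^*),F(z_j^*)]$, we have
\[
r_j:=2\rho(y_j^*)-\rho_{j-1}-\rho_j\ge0,
\]
with equality only if $I$ is affine on that interval.
If all the $r_j$ vanished, differentiability would make $I$ affine on $[0,1]$, and hence zero.
So some $r_j$ is positive.
By \eqref{eq:H},
\begin{equation}\label{eq:dirichlet}
u^\top Hu=\sum_{j=1}^kr_ju_j^2+\frac12\sum_{j=1}^{k-1}\rho_j(u_{j+1}-u_j)^2 ,
\end{equation}
so $H$ is positive definite.

Finally, $w:=H^{-1}e_j$ is the unique minimizer of $u\mapsto q(u)-u_j$, and $w_j>0$.
Truncating all the entries of $w$ to $[0,w_j]$ preserves $w_j$ and does not increase \eqref{eq:dirichlet}.
By uniqueness, $0\le w_l\le w_j$ for all $l$, which gives \eqref{eq:diag}.
\qed
\end{proof}

\section{Conclusion and Future Works}

We have characterized when the percentile mechanisms converge at rate $n^{-1/2}$.
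For regular distributions with finite variance, the optimal percentile mechanism converges at rate $1/n$, the best possible for deterministic truthful mechanisms.
Under Bayesian truthfulness, this rate can be beaten exactly when \eqref{eq:diag} holds.

Several questions remain.
We do not know whether the rate $n^{-3/2}\log n$ can be improved.
Nor do we know whether randomized mechanisms that are truthful in expectation on every profile can reach $1+o(1/n)$.
If the minimizer is unique but $H$ is singular, Theorem~\ref{thm:rate} gives only the rate $o(n^{-1/2})$.
Finally, the ballot mechanism needs exact knowledge of $\mu$, and on a set of mass $O(\delta_n)$ its ballots come from an existence theorem.
An explicit version that tolerates errors in the prior would be of interest.

\appendix

\section{Convergence Rates of Two Classic Families}\label{app}

In this appendix, we take $k=2$ and show that the slower regimes in our theorems do occur.

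\paragraph{Pareto Distributions.}
Let $F(x)=1-x^{-\alpha}$ on $[1,\infty)$, with $\alpha>1$, and let $r:=2^{1/\alpha}\in(1,2)$.
Setting \eqref{eq:grad} to zero gives the single solution
\[
y_1^*=(2-r)z,\qquad y_2^*=rz,\qquad z^\alpha=2(2-r)^{-\alpha}-1 .
\]
By \eqref{eq:H},
\[
\frac H{\rho(z)}=\begin{pmatrix}2(2-r)^{-\alpha-1}-\frac12&\ -\frac12\\[2pt]-\frac12&\ \frac1r-\frac12\end{pmatrix}.
\]
This matrix has a positive diagonal and determinant $((2-r)^{-\alpha}-\frac12)/r>0$, so $\mu$ is regular.
For $1<\alpha<2$, Theorem~\ref{thm:rate}(b), \eqref{eq:eps}, and \eqref{eq:outlier} give $\Bn(\PM_{v_\mu})=1+\Theta(n^{1-\alpha})$.
This is slower than $n^{-1/2}$ when $\alpha<3/2$.
Furthermore, $H_{22}<|H_{12}|$, so $(H^{-1})_{11}<(H^{-1})_{12}$ and \eqref{eq:diag} fails.
For $\alpha>2$, Theorem~\ref{thm:bayes} shows that the best Bayesian truthful ratio is $1+\Theta(1/n)$.

\paragraph{Gaussian Mixtures.}
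Let $\mu=\frac14\mathcal N(-1,\sigma^2)+\frac12\mathcal N(0,\sigma^2)+\frac14\mathcal N(1,\sigma^2)$, with $0<\sigma<\frac18$.
By symmetry, a unique minimizer would have the form $(-y,y)$.
For $\sigma=0$, such a vector costs at least $\frac12$, whereas $(0,1)$ costs $\frac14$.
The Gaussian noise changes each cost by at most $\sigma$, so no symmetric vector is optimal.
The minimizer is therefore not unique, and Theorem~\ref{thm:rate}(c) gives $\Bn(\PM_{v_\mu})=1+\Theta(n^{-1/2})$.

\end{document}
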